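# Globally optimal charging of an Ising spin pair quantum battery by a bounded resonant field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a battery of two Ising-coupled spins-1/2, charged from its spin-down ground state by a resonant transverse field with a real, bounded envelope $\Omega(t)$. Evangelakos, Paspalakis and Stefanatos gave evidence, without a proof, that single pulses and bang-singular-bang sequences are optimal when the amplitude bound $\Omega_0$ exceeds $\sqrt3$ times the coupling $J$. For $|\Omega|\le\Omega_0$ we determine the maximum stored energy and a globally optimal control for every duration and every $\Omega_0>0$, up to a maximization over one real variable. We also find the minimum time for full charging for every $\Omega_0>0$, both for $|\Omega|\le\Omega_0$ and for $0\le\Omega\le\Omega_0$. In the first case, the optimal sequence gains one bang each time $\Omega_0$ falls below one of an explicit list of thresholds. In the second, the minimum time jumps from $2\pi/J$ to $3\pi/J$ as $\Omega_0$ falls below $\sqrt3J$. For $\Omega_0\ge\sqrt3J$ we prove in both cases that the earlier protocols are optimal, provided that the singular pulse may have zero length. An example with symmetric bounds shows that this proviso is needed.

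## I. Introduction

A quantum battery is a quantum system that stores energy for later use [1,2]. When the charging field is limited in amplitude, a basic question is how much energy can be deposited in a given time. Optimal control has been applied to such questions for a single qubit [3] and, numerically, for coupled charger-battery systems [4].

Evangelakos, Paspalakis and Stefanatos [5] posed the question for an Ising spin pair and reduced it to the control of a qubit whose global phase matters. For $\Omega_0>\sqrt3J$ they proposed a single pulse for short durations and a bang-singular-bang sequence for longer ones, and they derived equations for the full charging times. As they point out, their optimality claim rests on necessary conditions and numerical evidence. The sequence for non-negative controls had appeared earlier in biexciton preparation, also with numerical support [6]. A later work [7] lets the phase of the field vary, which is a different control problem.

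The extremals of a qubit with drift and one bounded control are well understood. They consist of bangs, with equal interior durations, and of singular Off pulses [8–11]. This structure has recently been used to design fast gates [12,13]. The same system describes spherical curves of bounded geodesic curvature, for which lists of candidate shortest paths are known in certain ranges of the bound [14,15]. These works seek the fastest way to a fixed target. In the battery problem the duration is prescribed and the target is in general not reached. Even for full charging, the target propagator moves with the duration.

In this work we prove a sharp bound on the distance between the propagator at a given time and a given $z$-rotation. It has three consequences.

- For symmetric bounds, it gives the optimal stored energy for all durations and all amplitudes (Theorem 1).
- For symmetric and for non-negative controls, it leads to the minimum full charging time for all amplitudes (Theorem 2).
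- For $\Omega_0\ge\sqrt3J$, it leads to a proof of the claim of Ref. [5], corrected to allow a vanishing singular pulse (Theorem 3).

The model and its reduction to a qubit are taken from Ref. [5]. The known facts about extremals are rederived in the form that we need.

Section II formulates the problem and Sec. III proves the basic inequality. Section IV gives the optimal protocol for a fixed duration, Sec. V treats full charging, and Sec. VI treats strong fields. Examples follow in Sec. VII and conclusions in Sec. VIII.

## II. Charging the spin pair as a distance problem on SU(2)

The battery Hamiltonian is $H_0=\frac{\Omega_z}{4}(\sigma_{1z}+\sigma_{2z})+\frac J2\sigma_{1z}\sigma_{2z}$, with $J>0$ and $0<\chi=J/\Omega_z<1/2$. The transverse field has carrier frequency $\Omega_z/2$ and real envelope $\Omega(t)$. In the rotating frame, the amplitudes of the spin-down, symmetric Bell and spin-up states obey [5]

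$$
i\dot\psi_0=i\dot\psi_2=\frac{\Omega}{2\sqrt2}\psi_1,\qquad
i\dot\psi_1=\frac{\Omega}{2\sqrt2}(\psi_0+\psi_2)-J\psi_1, \tag{1}
$$

with initial values $(1,0,0)$. The stored energy is given by $\Delta E/\Omega_z=(\frac12-\chi)(1-|\psi_0|^2)+(\frac12+\chi)|\psi_2|^2$.

From now on $J=1$. Controls are arbitrary measurable functions with values in one of the domains

$$
\text{(I)}\quad 0\le\Omega\le\Omega_0,\qquad\qquad \text{(II)}\quad -\Omega_0\le\Omega\le\Omega_0 . \tag{2}
$$

The difference $\psi_0-\psi_2$ is constant. The sum $A=\psi_0+\psi_2$ at the final time is

$$
A=e^{iT/2}U_{11}(T),\qquad \dot U=-\tfrac i2(\sigma_z+\Omega\sigma_x)U,\qquad U(0)=1. \tag{3}
$$

With $a=1/(2\chi)>1$, the stored energy becomes

$$
\frac{\Delta E}{\Omega_z}=\frac\chi2\left[|a-A|^2-(a-1)^2\right]. \tag{4}
$$

We must therefore maximize $|a-A|$, and full charging means $A=-1$. The set of controls is weak-* compact, and weak-* convergence of controls implies uniform convergence of $U$. Hence all optima over controls considered below are attained.

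Write $R_P(\theta)=e^{-i\theta P\cdot\sigma/2}$ for a unit vector $P$, and $Z(\theta)=R_{\hat z}(\theta)$. Put

$$
\omega=\sqrt{1+\Omega_0^2},\qquad t_p=2\pi/\omega,\qquad L=2\pi-t_p .
$$

A *bang* is a pulse with $\Omega=\pm\Omega_0$, an *Off pulse* has $\Omega=0$, and a *turn* is a bang of duration $t_p$. We use three elementary facts.

- **(F1)** An Off pulse at either end of a control does not change $A$.
- **(F2)** A turn has propagator $-1$. A control consisting of $N$ turns gives $A=e^{-iNL/2}$.
- **(F3)** Conjugation by $Z(\pi)$ reverses the sign of $\Omega$. Thus $A$ is unchanged if we insert or delete an Off pulse of duration $\pi$ and reverse the sign of everything after it.

For $W\in SU(2)$ let $d(W)=2\arccos(\frac12\operatorname{tr}W)\in[0,2\pi]$. This is twice the distance from the identity on the unit three-sphere. It is invariant under conjugation and satisfies $d(WW')\le d(W)+d(W')$. For a given control define

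$$
\Theta(T,\Gamma)=d\big(Z(-\Gamma)U(T)\big). \tag{5}
$$

If $\Gamma=T-2s$, then $e^{-is}A=[Z(-\Gamma)U(T)]_{11}$. Therefore

$$
|a-A|\ \ge\ a\cos s-\cos\tfrac12\Theta(T,T-2s), \tag{6}
$$

with equality exactly when $s\equiv\arg(a-A)$ modulo $2\pi$.

**Lemma 1.** *For any control of duration $T>0$, the angle $s=\arg(a-A)$ lies in*

$$S_T=\{s:\ |s|<\pi/2,\ s<T/2\}.$$

*If $\Theta(T,T-2s)=2\pi$ for this $s$, then $s=0$ and $A=-1$. A control that maximizes the stored energy also maximizes $\Theta(T,T-2s)$ for its own value of $s$.*

*Proof.* Since $|A|\le1<a$, we have $|s|<\pi/2$. This proves the first claim when $T\ge\pi$.

Let $T<\pi$. In the interaction picture of the control term, $U=R_{\hat x}(\int\Omega)\,W$ with $d(W)\le T$. Since $Z(-\pi)R_{\hat x}(\cdot)$ is traceless, $\Theta(T,\pi)\ge\pi-T$. Equivalently, $-\Im U_{11}\le\sin(T/2)$. Hence $\Im[e^{-iT/2}(a-A)]<0$, which gives $s<T/2$.

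If $\Theta=2\pi$, then $A=-e^{is}$, and $s=\arg(a+e^{is})$ forces $s=0$. The last claim follows from (6). ∎

## III. Derivation of a comparison inequality using control theory

### A. Extremals

Let $h(x)$ be the maximum of $vx$ over $v$ in the control domain. An *extremal* is a control together with a unit vector $\phi(t)$ such that, almost everywhere,

$$
\dot\phi=(\Omega,0,1)\times\phi,\qquad \Omega\,\phi_x=h(\phi_x). \tag{7}
$$

We call it *$\Gamma$-closed* if $\phi(T)$ is the rotation of $\phi(0)$ by the angle $\Gamma$ about $\hat z$.

**Lemma 2.** *Suppose that a control maximizes $\Theta(T,\Gamma)$ and that $0<\Theta<2\pi$. Write $Z(-\Gamma)U(T)=R_P(\Theta)$. Then the control is a $\Gamma$-closed extremal with $\phi(0)=P$.*

*Proof.* Define $\phi(t)\cdot\sigma=U(t)(P\cdot\sigma)U(t)^\dagger$. This vector solves the differential equation in (7). It is $\Gamma$-closed because $R_P$ commutes with $P\cdot\sigma$. Differentiating the trace in (5) gives $\delta\Theta=\int_0^T\phi_x\,\delta\Omega\,dt$. The maximum condition follows because the control domain is convex. ∎

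Along an extremal, $c=\phi_z+h(\phi_x)\ge-1$ is constant. Indeed, $\dot\phi_z=\Omega\phi_y$ and $\dot\phi_x=-\phi_y$, and $\phi_y=0$ almost everywhere on the set where $\phi_x=0$.

Away from the poles, let $\beta=\arg(\phi_x+i\phi_y)$. Equation (7) gives

$$
\dot\beta=1-\frac{\Omega\phi_x\phi_z}{1-\phi_z^2},\qquad
c-\phi_z\dot\beta=\frac{\Omega\phi_x}{1-\phi_z^2}\ \ge\ |1-\dot\beta| . \tag{8}
$$

The inequality is strict wherever $\Omega\phi_x>0$.

For $-1<c\le1$, put $k=h(\cos\beta)$. Away from the poles, $\phi_z$ is the unique root in $(-1,1)$ of $z+k\sqrt{1-z^2}=c$, namely

$$
\phi_z=f_c(\beta)=\frac{c-k\sqrt{1+k^2-c^2}}{1+k^2}. \tag{9}
$$

The concave function $z+k\sqrt{1-z^2}$ has positive slope at this root, and by (8) that slope equals $\dot\beta$. Thus $\beta$ increases with time, and $f_c$ decreases with $k$. In domain II, $f_c$ is even, $\pi$-periodic and increasing on $[0,\pi/2]$. The extremals fall into four classes.

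1. If $c=-1$, then $\phi$ stays at the south pole and $\Omega\equiv0$.

2. If $|c|<1$, then $\phi$ avoids both poles and the control switches when $\cos\beta$ changes sign. In domain II the bangs alternate in sign. In domain I, consecutive bangs are separated by Off pulses of duration $\pi$, on which $f_c=c$.

3. If $c>1$, then $\phi_x$ never vanishes and the control is a constant bang.

4. If $c=1$, then $\phi_x$ vanishes only at the north pole, where $\phi$ may rest during a singular Off pulse. Every excursion from the pole back to the pole is a turn. During a positive turn $\beta$ runs from $-\pi/2$ to $\pi/2$, and during a negative one from $\pi/2$ to $3\pi/2$.

On the bangs of class 4 we have $\dot\beta=1/(1+\phi_z)=(1+k^2)/2$. A bang that starts or ends at the pole and sweeps the azimuth $b\in[0,\pi]$ therefore lasts

$$
\mu(b)=\int_0^b\frac{2\,d\beta}{1+\Omega_0^2\sin^2\beta},\qquad \tan\frac{\omega\mu(b)}2=\omega\tan b . \tag{10}
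$$

In particular, $\mu(b)+\mu(\pi-b)=t_p$.

An extremal of class 4 that misses the pole is a constant bang. One that meets the pole begins with a bang sweeping some $b_1\in[0,\pi)$ and ends with a bang sweeping some $b_3\in[0,\pi)$. In between it has $\ell\ge0$ turns and Off pulses of total duration $\tau_0\ge0$, in some order.

The next lemma is the usual splitting of a phase into dynamical and geometric parts [16].

**Lemma 3.** *For a $\Gamma$-closed extremal with $-1<c\le1$,*

$$
Z(-\Gamma)U(T)=R_{\phi(0)}(\eta-\Gamma),\qquad \eta=\vartheta+|I|,\qquad \vartheta=cT-\int_I f_c\,d\beta . \tag{11}
$$

*Here $I$ denotes the azimuth intervals swept by $\phi$, counted with multiplicity, and $|I|$ is their total length. Moreover,*

$$
\vartheta\ge\big|T-|I|\big|, \tag{12}
$$

*strictly unless $\Omega\equiv0$. If $c=1$, then also*

$$
\eta=\tau_0+2|I| . \tag{13}
$$

*Proof.* Let $\zeta(t)=U(t)\zeta(0)$ be a spinor with Bloch vector $\phi(t)$. Its first component does not vanish, and

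$$
\dot\eta:=-2\frac{d}{dt}\arg\zeta_1=1+\frac{\Omega\phi_x}{1+\phi_z}.
$$

Let $\eta$ be the integral of $\dot\eta$ over $[0,T]$. The spinor $Z(-\Gamma)\zeta(T)$ has Bloch vector $\phi(0)$, so it equals $e^{-i(\eta-\Gamma)/2}\zeta(0)$. This determines the matrix in (11).

At the north pole $\dot\eta=1$. Elsewhere (8) gives $\dot\eta=c+(1-\phi_z)\dot\beta$, which equals $2\dot\beta$ when $c=1$. Integration gives both expressions for $\eta$, and integrating the inequality in (8) gives (12). ∎

Applying (11) and (13) to a single turn shows that $\int_{-\pi/2}^{\pi/2}(1-f_1)\,d\beta=L$.

A $\Gamma$-closed extremal of class 4 that meets the pole has $\phi_z(0)=\phi_z(T)$, hence $\sin b_1=\sin b_3$. In domain I it is therefore of at least one of the following types.

- **Type A.** The total bang time is $Nt_p$ for an integer $N$, and $\eta=T+NL$. This covers $b_1=b_3=0$ and $b_1+b_3=\pi$.
- **Type B.** We have $b_1=b_3=b\in(0,\pi)$, $\ \Gamma\equiv2b-\pi \pmod{2\pi}$, and $\eta=\tau_0+2\pi\ell+4b$.

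### B. The single pulse

Let $\mathsf S(t)$ be the control of duration $t$ that equals $\Omega_0$ up to time $\min\{t,t_p\}$ and is Off afterwards. For $0<\gamma\le\pi$ define

$$
K_\gamma(t)=
\begin{cases}
2\arccos\left[\cos\frac\gamma2\cos\frac{\omega t}2+\frac1\omega\sin\frac\gamma2\sin\frac{\omega t}2\right], & 0\le t\le t_p,\\[4pt]
2\pi-\gamma+t-t_p, & t\ge t_p .
\end{cases} \tag{14}
$$

The control $\mathsf S(t)$ has $\cos\frac12\Theta(t,\gamma)=\cos\frac12K_\gamma(t)$. For $-1\le p\le1$ set

$$
t_\gamma(p)=\frac2\omega\big[\delta_\gamma+\arcsin(p\sin\delta_\gamma)\big],\qquad
\delta_\gamma=\arg\!\left(\omega\cos\tfrac\gamma2+i\sin\tfrac\gamma2\right)\in(0,\gamma/2]. \tag{15}
$$

We associate with $p$ the number $c=\omega p/\sqrt{\Omega_0^2+p^2}$, which increases from $-1$ to $1$ with $p$.

**Lemma 4.** *Let $-1<c\le1$. The positive extremal bang that carries $\beta$ from $-\gamma/2$ to $\gamma/2$ lasts $t_\gamma(p)$. For all $t\ge0$,*

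$$
ct-\int_{-\gamma/2}^{\gamma/2}f_c\,d\beta\ \le\ K_\gamma(t), \tag{16}
$$

*with equality at $t=t_\gamma(p)$. Also $K_\gamma(t)\ge|t-\gamma|$.*

*Proof.* For $t\le t_p$, the bracket in (14) equals $r\cos x$. Here $x=\omega t/2-\delta_\gamma\in[-\delta_\gamma,\pi-\delta_\gamma]$ and $r=(1+\Omega_0^2\sin^2\delta_\gamma)^{-1/2}<1$. Hence

$$
K_\gamma'(t)=\frac{\omega q}{\sqrt{\Omega_0^2+q^2}},\qquad q=\frac{\sin x}{\sin\delta_\gamma}.
$$

Thus $K_\gamma'$ increases strictly from $-1$ to $1$ on $[0,t_\gamma(1)]$. It exceeds $1$ on $(t_\gamma(1),t_p)$ and equals $1$ afterwards. So $K_\gamma(t)-ct$ has a global minimum at $t_\gamma(p)$.

If $(c,\gamma)=(1,\pi)$, the bang is a turn, and both sides of (16) equal $\pi$ at $t=t_p$. In all other cases the bang has some duration $t'<t_p$, and Lemma 3 gives $Z(-\gamma)U(t')=R_{\phi(0)}(\vartheta)$. Here $\vartheta>0$ is the left side of (16) at $t'$.

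The angle $\vartheta$ depends continuously on $\gamma$ and tends to zero with $\gamma$. It cannot reach $2\pi$, because $|\cos(\vartheta/2)|\le r<1$. Hence $\vartheta=K_\gamma(t')$. Differentiating the trace with respect to the duration gives

$$K_\gamma'(t')=\phi(0)\cdot(\Omega_0,0,1)=c .$$

Therefore $t'=t_\gamma(p)$, which proves (16) and its equality case.

Finally, $K_\gamma(0)=\gamma$ and $K'_\gamma\ge-1$ give $K_\gamma(t)\ge\gamma-t$. Inequality (16) with $c=1$ gives $K_\gamma(t)\ge t-\gamma$. ∎

### C. The comparison inequality

The following inequality is the key step. It is similar in spirit to Schur's classical comparison of an arc of bounded curvature with a circular arc. Its proof uses the standard device of rearranging a control without changing the propagator; see, for example, Refs. [8,10].

**Proposition 1.** *Every control in domain II satisfies $\Theta(t,\gamma)\le K_\gamma(t)$ for all $t\ge0$ and $0<\gamma\le\pi$.*

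*Proof.* By continuity we may take $\gamma<\pi$. Let $M(t)$ be the maximum of $\Theta(t,\gamma)$ over all controls. It is Lipschitz in $t$, and $M(0)=\gamma$.

Suppose that $M(t)>K_\gamma(t)$. Since $K_\gamma<2\pi$ on $[0,t_p]$ and $K_\gamma$ increases afterwards, $K_\gamma<2\pi$ on all of $[0,t]$. Decreasing $t$ if necessary, we may assume

$$0<K_\gamma(t)<M(t)<2\pi .$$

By Lemma 2, a maximizer is a $\gamma$-closed extremal. It is not the zero control, for which $\Theta\le|t-\gamma|\le K_\gamma(t)$. When $c\le 1$, Lemma 3 gives

$$
M\equiv\eta-\gamma\pmod{4\pi}. \tag{17}
$$

We have a contradiction whenever $M$ is congruent modulo $4\pi$ to a number $\theta$ with $|\theta|\le K_\gamma(t)$. Note also that, among intervals of length $\gamma$, the integral of $f_c$ is smallest on $[-\gamma/2,\gamma/2]$.

*Case 1: $|c|<1$.* Here $I$ is an interval of length $\gamma+2\pi j$ with $j\ge0$. By (17), $M\equiv\theta:=\vartheta-2\pi j$. Inequality (12) gives $\theta\ge\gamma-t\ge-K_\gamma(t)$. Using $f_c\ge-1$ on an initial part of $I$ of length $2\pi j$, and (16) on the rest, we get $\theta\le K_\gamma(t)$. This is a contradiction.

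*Case 2: $c\ge1$ and the control contains a turn.* Remove the turn and reinsert it, with either sign, at any instant of the remaining control. By (F2), every control obtained in this way is a maximizer with the same axis $P$. At the insertion point, $\phi$ has the value that it had on the original trajectory. If $\phi_x\ne0$ there, one of the two signs violates (7).

Hence $\phi_x$ vanishes on the whole remainder, which must be Off. The propagator is then that of $\mathsf S(t)$. So $M=K_\gamma(t)$, a contradiction.

*Case 3: $c\ge1$ and the control contains no turn.* A constant bang would give $M=K_\gamma(t)$. Otherwise $c=1$ and the control is bang-Off-bang with $b_1,b_3\in(0,\pi)$. By symmetry we take the first bang positive, so $\beta(0)=\pi/2-b_1$.

If the last bang is negative, then $\beta(t)=\pi/2+b_3$, and closedness gives $b_1+b_3=\gamma$. Then $I$ is an interval of length $\gamma$, and $M\equiv\vartheta\in[0,K_\gamma(t)]$. This is a contradiction.

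If the last bang is positive, then $\beta(t)=b_3-\pi/2$, so $b_1+b_3=\pi+\gamma$. By (13),

$$\eta-\gamma=\tau_0+2\pi+\gamma>2\pi .$$

The two bangs cover $(-\pi/2,\pi/2)$ once and an interval of length $\gamma$ a second time. Hence (11) and (16) give $\eta-\gamma\le L+K_\gamma(t)<4\pi$. This contradicts (17), because $0<M<2\pi$. ∎

## IV. Optimal charging protocol for a given duration

In this section the domain is II. For $T,\Gamma>0$, write $\Gamma=n\pi+\gamma$ with an integer $n\ge0$ and $0<\gamma\le\pi$. We define a pulse-sequence $\mathsf P(T,\Gamma)$ and an angle $\Theta^*(T,\Gamma)$.

If $n=0$, set $\mathsf P=\mathsf S(T)$ and $\Theta^*=K_\gamma(T)$.

If $n\ge1$, determine $p\in(-1,1]$ and $\tau_0\ge0$ from

$$
n\,t_\pi(p)+t_\gamma(p)+\tau_0=T,\qquad \tau_0=0\ \text{ unless }\ p=1. \tag{18}
$$

The solution exists and is unique, because the functions (15) increase strictly from zero. The sequence $\mathsf P$ consists of $n+1$ bangs of alternating sign, with durations

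$$
\frac{t_\pi+t_\gamma}{2},\ \underbrace{t_\pi,\ \dots,\ t_\pi}_{n-1},\ \frac{t_\pi+t_\gamma}{2},
$$

and an Off pulse of duration $\tau_0$ after the first bang. We set

$$
\Theta^*(T,\Gamma)=nK_\pi(t_\pi)+K_\gamma(t_\gamma)+\tau_0 . \tag{19}
$$

When $p=1$, this reduces to $\Theta^*=\Gamma+\tau_0$.

**Proposition 2.** *If $T,\Gamma>0$ and $|T-\Gamma|<2\pi$, the maximum of $\Theta(T,\Gamma)$ in domain II is $\min\{\Theta^*(T,\Gamma),2\pi\}$. It is attained by $\mathsf P(T,\Gamma)$ when $\Theta^*\le2\pi$. Otherwise it is attained by the sequence $\mathsf P(T,\Gamma)$ built for a suitable smaller amplitude.*

*Proof.* We first prove the upper bound. For $n=0$ it is Proposition 1. For $n\ge1$, cut an arbitrary control into $n$ pieces of duration $t_\pi+\tau_0/n$ and one piece of duration $t_\gamma$. Write their propagators as $Z(\pi)W_1,\dots,Z(\pi)W_n$ and $Z(\gamma)W_{n+1}$. Then $Z(-\Gamma)U(T)$ is a product of conjugates of the $W_j$. The triangle inequality and Proposition 1 give

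$$
\Theta(T,\Gamma)\le nK_\pi(t_\pi+\tau_0/n)+K_\gamma(t_\gamma)=\Theta^*(T,\Gamma).
$$

Adding the inequalities (16) for the same pieces gives

$$
\Theta^*(T,\Gamma)=\max_{-1<c\le1}\left[cT-\int_{-\gamma/2}^{n\pi+\gamma/2}f_c\,d\beta\right]\qquad(n\ge1). \tag{20}
$$

The maximum is attained at the value of $c$ determined by (18). By Lemma 4 and the evenness of $k$, the sequence $\mathsf P$ is the extremal with this $c$ that sweeps $[-\gamma/2,n\pi+\gamma/2]$. It is $\Gamma$-closed, so Lemma 3 gives $Z(-\Gamma)U(T)=R_{\phi(0)}(\Theta^*)$.

Thus, for every $n\ge0$, the sequence $\mathsf P$ has $\cos(\Theta/2)=\cos(\Theta^*/2)$. This proves the claim when $\Theta^*\le2\pi$.

Finally, (9), (14) and (20) show that $\Theta^*$ is continuous in $\Omega_0$ and tends to $|T-\Gamma|<2\pi$ as $\Omega_0\to0$. If $\Theta^*>2\pi$, some smaller amplitude therefore gives exactly $2\pi$. ∎

**Theorem 1.** *Let $\Omega_0>0$, $T>0$ and $0<\chi<1/2$. In domain II the maximum stored energy is $\frac{\chi\Omega_z}{2}[D(T)^2-(a-1)^2]$, where*

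$$
D(T)=\max_{s\in S_T}\left[a\cos s-\cos\frac{\min\{\Theta^*(T,T-2s),\,2\pi\}}2\right]. \tag{21}
$$

*Let $s$ be a maximizer. If $\Theta^*(T,T-2s)\le2\pi$, then $\mathsf P(T,T-2s)$ is globally optimal, and it can have an Off pulse between bangs only if it has exactly two bangs. Otherwise $s=0$ and the battery can be fully charged in time $T$.*

*Proof.* By (6) and Proposition 2, the bracket in (21) never exceeds $\max|a-A|$. By Lemma 1, it attains this value at the angle $s$ of an optimal control. This proves (21).

For any maximizer $s$, the control supplied by Proposition 2 is optimal and gives equality in (6). If it has $\Theta=2\pi$, Lemma 1 gives $s=0$ and $A=-1$. An Off pulse between bangs requires $p=1$, and then $\Gamma+\tau_0=\Theta^*\le2\pi$ forces $n=1$. ∎

## V. Minimum time for full charging

Let $T_{\rm I}$ and $T_{\rm II}$ be the minimum full charging times in the two domains. For $j\ge2$, let $\omega_j$ be the unique root in $(1,2]$ of

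$$
\sin\frac{\pi\omega_j}{2}=\omega_j\cos\frac\pi j, \tag{22}
$$

and put $\omega_1=\infty$. Then $2=\omega_2>\omega_3>\cdots$ and $\omega_j\to1$. Define $m\ge2$ by $\omega_m\le\omega<\omega_{m-1}$. By (14), $m$ is the least integer with $mK_\pi(\pi)\ge2\pi$.

The function $g(b)=4b-2\mu(b)$ increases strictly, with $g(0)=0$, $g(\pi/2)=L$ and $g(\pi)=2L$. Since $L<2\pi$, there is a unique pair consisting of an integer $\ell_*\ge1$ and an angle $b_*\in(0,\pi/2]$ such that

$$
\ell_*L+g(b_*)=2\pi . \tag{23}
$$

**Theorem 2.** *Let $\Omega_0>0$.*

*(a) The time $T_{\rm II}$ is the unique root of $\Theta^*(T,T)=2\pi$. It satisfies $(m-1)\pi<T_{\rm II}\le m\pi$, with equality exactly when $\omega=\omega_m$. It is attained by $\mathsf P(T_{\rm II},T_{\rm II})$, which has exactly $m$ bangs. For $m\ge3$ this sequence has no Off pulse, and for $m=2$ its Off pulse lasts $2\pi-T_{\rm II}$.*

*(b) We have*

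$$
T_{\rm I}=\min\{T_S,T_R\},\qquad T_S=(2\ell_*-1)\pi+2b_*,\qquad T_R=T_{\rm II}+(m-1)\pi . \tag{24}
$$

*The time $T_S$ is attained by $(\Omega_0,0,\Omega_0)$ with durations $\big(\ell_*t_p+\mu(b_*),\ \pi-2b_*,\ \mu(b_*)\big)$. The time $T_R$ is attained by making all bangs in (a) positive and inserting an Off pulse of duration $\pi$ at each former sign change.*

*Proof of (a).* By Proposition 2, full charging in time $T$ is possible exactly when $\Phi(T):=\Theta^*(T,T)\ge2\pi$. For $T\le\pi$ we have $\Phi(T)=K_T(T)<2\pi$. For $T=n\pi+\gamma>\pi$, Eq. (20) reads

$$
\Phi(T)=\max_{-1<c\le 1}\left[n\int_{-\pi/2}^{\pi/2}(c-f_c)\,d\beta+\int_{-\gamma/2}^{\gamma/2}(c-f_c)\,d\beta\right].
$$

The integrand lies in $(0,2]$ almost everywhere. Hence $\Phi$ is continuous and strictly increasing on $(\pi,\infty)$. By (16), its limit at $\pi$ is at most $K_\pi(\pi)<2\pi$. Equation (19) gives $\Phi(j\pi)=jK_\pi(\pi)$. This locates the root and determines the number of bangs.

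If $p=1$, then $\Phi(T)=T+\tau_0$. For $m\ge3$ we have $T_{\rm II}>2\pi$, so $p<1$ at the root. For $m=2$ we have $\omega\ge2$, and therefore

$$t_\pi(1)+t_\gamma(1)=\frac{2\pi+4\delta_\gamma}{\omega}\le\pi+\gamma .$$

Thus $p=1$, and

$$
\Phi(T)=T+\tau_0\ge T\qquad(\omega\ge2,\ \ \pi<T\le2\pi). \tag{25}
$$

At the root this gives $\tau_0=2\pi-T_{\rm II}$. ∎

*Proof of (b).* The second control charges the battery fully by (F3). The first has duration $T_S$ by (23). It is a $T_S$-closed extremal of type B with $\eta=T_S+2\pi$, so Lemma 3 gives $A=-1$.

For the lower bound, let $T=T_{\rm I}$. Take $T_j\uparrow T$ and maximizers of $\Theta(T_j,T_j)$ in domain I. Their values are below $2\pi$ and tend to $2\pi$, so they are extremals by Lemma 2. Along a subsequence, the controls converge weak-* and the vectors $\phi$ converge uniformly. The identity $\int[h(\phi_x)-\Omega\phi_x]\,dt=0$ passes to the limit.

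We obtain a nonzero extremal with $U(T)=-Z(T)$. It is $T$-closed, and if $c\le1$ it satisfies

$$
\eta-T\equiv2\pi\pmod{4\pi}. \tag{26}
$$

*Case 1: $|c|<1$.* Here $|I|=T+2\pi j$ for some integer $j$. By (12) and (26), the number $\vartheta-2\pi|j|$ is positive and congruent to $2\pi$ modulo $4\pi$. Hence

$$
\int_I(c-f_c)\,d\beta=\vartheta+2\pi jc\ge2\pi .
$$

Off pulses contribute nothing to this integral. Each bang contributes at most $K_\pi(\pi)$, by (16). There are therefore at least $m$ bangs. Deleting $m-1$ of the Off pulses between them by (F3) gives a fully charging control in domain II. Thus $T\ge T_R$.

*Case 2: a constant bang, or type A.* A constant bang with a diagonal propagator consists of whole turns. So in both situations the bang time is $Nt_p$. By (F2) or (26), $NL=2\pi(2j+1)$ with $j\ge0$. Then $(N-2j)L\ge2\pi>\ell_*L$, so $N-2j\ge\ell_*+1$. Therefore

$$T\ge Nt_p=2\pi(N-2j-1)\ge2\pi\ell_*\ge T_S .$$

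*Case 3: type B.* Now $\eta-T=\ell L+g(b)=2\pi(2j+1)$ with $j\ge0$. With $\ell'=\ell-2j$ we get

$$
\ell'L+g(b)\ge2\pi,\qquad T=\tau_0+4b+2\pi(\ell'-1).
$$

The closedness condition $T\equiv2b-\pi$ says that $\tau_0+2b$ is an odd multiple of $\pi$.

If $b\le\pi/2$, comparison with (23) shows that either $\ell'>\ell_*$, or $\ell'=\ell_*$ and $b\ge b_*$. Hence $T\ge(2\ell'-1)\pi+2b\ge T_S$.

If $b>\pi/2$, then $\tau_0+2b\ge3\pi$. Also $g(b)<2L$ gives $\ell'\ge\ell_*-1$. Hence $T>2\pi\ell_*\ge T_S$. ∎

For $\omega\ge2$ we have $m=2$, $\ell_*=1$ and $T_S\le2\pi<T_R$. Equation (23) then gives

$$
T_{\rm I}=\pi+\tfrac12t_p+\mu(b_*)\le\pi+t_p\le2\pi . \tag{27}
$$

In this range the two times satisfy

$$
\tan\frac{T_{\rm I}}2=\omega\tan\frac{\omega(T_{\rm I}-\pi)}2,\qquad
\omega\tan\frac{T_{\rm II}}2=\tan\frac{\omega(T_{\rm II}-\pi)}2 .
$$

These are Eqs. (65) of Ref. [5].

## VI. Bang-singular-bang charging in strong fields

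Consider two bangs of equal duration $\tau$, separated by an Off pulse of duration $\tau_0$. Multiplying the three propagators gives

$$
U_{11}=w^2e^{-i\tau_0/2}\mp v^2e^{i\tau_0/2},\qquad
w=\cos\frac{\omega\tau}2-\frac i\omega\sin\frac{\omega\tau}2,\qquad v=\frac{\Omega_0}{\omega}\sin\frac{\omega\tau}2 . \tag{28}
$$

The upper sign applies when the bangs have the same sign. Recall also that $|a-A|=|ae^{-iT/2}-U_{11}|$.

**Theorem 3.** *Let $\Omega_0\ge\sqrt3$ and $0<\chi<1/2$.*

*(a) For $T\le t_p$, the constant bang is optimal in both domains.*

*(b) In domain II, for $t_p<T\le T_{\rm II}$, the optimum is attained by $\mathsf S(T)$ or by $(\Omega_0,0,-\Omega_0)$ with durations $(\tau,\tau_0,\tau)$ for some $\tau,\tau_0\ge0$.*

*(c) In domain I, for $t_p<T\le T_{\rm I}$, the optimum is attained by $(\Omega_0,0,\Omega_0)$ with durations $(\tau+t_p,\tau_0,\tau)$ for some $\tau,\tau_0\ge0$. The choice $\tau=0$ is $\mathsf S(T)$.*

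*Proof of (a) and (b).* Let $T\le T_{\rm II}\le2\pi$. Let $s$ maximize (21), and put $\Gamma=T-2s$. By Theorems 1 and 2, $\mathsf P(T,\Gamma)$ is optimal.

Suppose that $\Gamma>2\pi$. Then $T>\pi$ and $-s>\pi-T/2$, so

$$D(T)\le 1+a\cos s<1-a\cos(T/2).$$

But the choice $s=0$ and (25) give $D(T)\ge a-\cos(T/2)\ge1-a\cos(T/2)$. Hence $\Gamma\le2\pi$, and $\mathsf P$ has at most two bangs. This proves (b).

If $T\le t_p$ and $\mathsf P$ has two bangs, then (18) gives $\tau_0=0$. By (28), $\mathsf P$ has $U_{11}=w^2+v^2$, whereas the constant bang has $U_{11}=w^2-v^2$. Since $T/2\le\omega T/4\le\pi/2$,

$$\Re\, w^2\le\cos^2(\omega T/4)\le a\cos(T/2).$$

Thus $w^2-v^2$ is at least as far from $ae^{-iT/2}$ as $w^2+v^2$. This proves (a) in domain II, and hence in domain I. ∎

*Proof of (c).* Theorem 2 covers $T=T_{\rm I}$. Let $T<T_{\rm I}$, and assume that $\mathsf S(T)$ is not optimal. An optimal control then has

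$$
|a-A|>|a+e^{i\pi/\omega}| . \tag{29}
$$

Since $|A|\le1$, this implies $\Re A<0$. So $s=\arg(a-A)$ satisfies $|s|<\pi/4$.

Put $\Gamma=T-2s$. By Lemma 1, the control maximizes $\Theta(T,\Gamma)$, and $0<\Theta<2\pi$. It is therefore a $\Gamma$-closed extremal. If $\Gamma\le\pi$, Proposition 2 would show either that $\mathsf S(T)$ is optimal or that a weaker non-negative pulse attains $\Theta=2\pi$. Both are excluded, so $\pi<\Gamma<5\pi/2$.

Suppose that $|c|<1$. If there is only one bang, it lasts less than $t_p$. If there are more, (F3) shortens the control to the duration $T-\pi$, which is less than $t_p$ by (27). In both cases $A$ is reachable in domain II in time $t_p$, and (29) contradicts (a).

A constant bang has the form stated in (c), with $\tau_0=0$. It remains to consider types A and B.

*Type A.* Here $\Theta\equiv2s+NL\pmod{4\pi}$. The control consisting of $N$ turns followed by an Off pulse has $A'=e^{-iNL/2}$, and hence the same $\Theta$. By (6), it is also optimal and $s=\arg(a-A')$.

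For odd $N$, its propagator is that of the sequence in (c) with $\tau=(N-1)t_p/2$. For even $N\ge2$, we have $A'=e^{i\alpha}$ with $\alpha=Nt_p/2\in(0,\pi)$, so $\alpha-\pi<s<0$. Then $\Theta\equiv2(s-\alpha)\in(-2\pi,0)$ modulo $4\pi$, which is impossible.

*Type B.* Here $2b=\Gamma-\pi$. By (F2), the turns can be moved into the outer bangs and the Off pulses merged. For odd $\ell$, this gives the sequence in (c).

For even $\ell$, it gives two equal positive bangs, with $v\ne0$. By (10), $w^2=|w|^2e^{-2ib}$. If $\tau_0=0$, this is the constant bang. If $\tau_0>0$, we show that moving the Off pulse to the end increases the stored energy.

By (28), this move keeps $\Re U_{11}$ fixed. It changes $\Im U_{11}$ from $y-\epsilon$ to $y+\epsilon$, where

$$
y=-|w|^2\sin(2b+\tau_0/2),\qquad \epsilon=v^2\sin(\tau_0/2)>0 .
$$

If $\Gamma<2\pi$, the right side of (6) increases by $2\epsilon\sin(\Gamma/2)>0$. If $\Gamma\ge2\pi$, then $\pi\le2b<3\pi/2$, and $\tau_0\le T-t_p<\pi$ by (27). Hence $y\ge0$. Since $ae^{-iT/2}$ lies in the lower half-plane, the distance again increases strictly. Both cases contradict optimality. ∎

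## VII. Examples

**Resonant square waves.** At $\omega=\omega_m$, Theorem 2 shows that $m$ alternating bangs, each of duration $\pi/J$, charge the battery fully in the least time possible in domain II. For $m=2,3,4,5$, the corresponding amplitudes are $\Omega_0/J\approx1.73,\ 1.08,\ 0.80,\ 0.63$.

**Weak fields.** As $\Omega_0\to0$, we have $K_\pi(\pi)=2\Omega_0+O(\Omega_0^3)$, so $m=\pi/\Omega_0+O(1)$. Also $L\sim\pi\Omega_0^2$, so $T_S\sim4\pi/\Omega_0^2$. In physical units,

$$
T_{\rm II}=\frac{\pi^2}{\Omega_0}+O(1/J),\qquad T_{\rm I}=\frac{2\pi^2}{\Omega_0}+O(1/J).
$$

The three-pulse sequence of Theorem 2(b) is thus slower than the optimum by an unbounded factor in this limit.

**A jump in the charging time.** At $\omega=2$ we have $T_{\rm I}=2\pi$. For $\omega<2$ we have $\ell_*\ge2$ and $m\ge3$, so $T_S>3\pi$ and $T_R>4\pi$. As $\omega\uparrow2$, Eq. (23) gives $\ell_*=2$ and $b_*\to0$. Hence $T_{\rm I}\to3\pi$.

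**An optimum without a singular pulse.** Take domain II with $\Omega_0=7/4>\sqrt3$, $\chi=1/3$ and $T=7/2$. Then $\omega=\sqrt{65}/4$ and $a=3/2$. The bangs in Theorem 2(a) last $T_{\rm II}-\pi>t_p/2$, so $t_p<T<T_{\rm II}$.

By (4) and (28), the control $\mathsf S(T)$ stores about $0.506\,\Omega_z$. Two opposite bangs of duration $7/4$ store about $0.524\,\Omega_z$. So $\mathsf S(T)$ is not optimal, and the proof of Theorem 3(b) shows that every optimal control has $\pi<\Gamma\le2\pi$.

Suppose that a sequence of Theorem 3(b) with $\tau_0>0$ were optimal. It would be an extremal with $c=1$, $\tau=\mu(b)$, $\Gamma=2b$ and $\Theta\equiv\tau_0+2b \pmod{4\pi}$. Since $e^{-is}(a-A)$ is real, it would satisfy

$$
a\sin s=\phi_z(0)\sin(\Theta/2). \tag{30}
$$

Write $\omega\tau=\pi+x$ and $b=\pi/2+y$, so that $\tan y=\omega\tan(x/2)$. From $b>\pi/2$ and $\tau<T/2$ we obtain

$$0<x<0.39,\qquad 0<y<0.38,\qquad \tau_0<0.39 .$$

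Then $s=T/2-b>-0.21$, and the left side of (30) exceeds $-0.32$. On the other hand,

$$\phi_z(0)=\frac{16-49\cos x}{65}<-0.45,\qquad \sin\frac\Theta2=\cos\left(y+\frac{\tau_0}2\right)>0.83 .$$

The right side of (30) is therefore below $-0.37$, a contradiction.

By Theorem 3(b), the two-bang control is globally optimal. It stores strictly more energy than the single pulse and than every sequence of Theorem 3(b) with a singular pulse of positive length.

## VIII. Conclusion

We proved a sharp comparison inequality for a driven qubit and combined it with the triangle inequality on $SU(2)$. For a resonant drive with a real envelope and symmetric bounds, this solves the fixed-duration charging problem of the Ising spin pair at every amplitude. It also leads to the minimum full charging time at every amplitude, for both symmetric and non-negative controls. For $\Omega_0\ge\sqrt3J$, it establishes the optimality of the protocols of Ref. [5] once the Off pulse is allowed to vanish.

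We have not determined the optimal partial charge for non-negative controls with $\Omega_0<\sqrt3J$. Our bounds also do not apply to fields with a freely varying phase [7], for which the reduction (3) fails.
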